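# When Can GNNs Tell Ligands Apart? Tight Order Bounds for Geometric Protein–Ligand Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczewski et al. (2025) showed that message-passing graph neural networks (GNNs) confuse certain ligands in the context of any protein. Their result covers first-order networks whose protein–ligand edges carry no geometry. We remove both restrictions and determine the order that is needed. Suppose that a network sees all distances up to a cutoff $r$, and all distances to a chosen set of protein atoms, called anchors. With at most one anchor, order $\Theta((n/r)^{2/3})$ is necessary and sufficient to determine the molecular graph of every ligand with at most $n$ atoms. The same order is needed just for the size of the largest cycle or the number of conjoined cycles. With two or more collinear anchors the required order is exactly 2, and with three non-collinear anchors it is 1. These results hold for every protein and assume no genericity.

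## 1 INTRODUCTION

Models for structure-based drug design (SBDD) usually encode a protein–ligand complex with a GNN. If two ligands receive the same encoding, no amount of training will reveal a property in which they differ. Karczewski et al. (2025, Proposition 3.2) exhibited such a pair. Their ligands differ in girth, size of the largest cycle, number of cut-edges and number of conjoined cycles, and they remain indistinguishable next to any protein.

That result leaves three remedies open. A network may pass messages between tuples of atoms. It may use distances between non-bonded atoms. It may also use distances between the ligand and the protein. We determine how much each remedy achieves in the worst case.

The first two remedies are expensive. For ligands with $n$ atoms, the order $k$ and the cutoff $r$ must satisfy $k^{3/2}r=\Omega(n)$, and this is tight. The third has a threshold. Distances to one protein atom leave the bound unchanged, while distances to two protein atoms reduce the order to 2.

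### 1.1 Contributions of this work

1. **(Lower bounds)** For every $k$ and $r$, we construct two carbon skeletons with $O(rk^{3/2})$ atoms and different cycle structure that no order-$k$ network with cutoff $r$ and one anchor distinguishes.
2. **(Upper bounds)** We show that this size is optimal up to a constant factor, uniformly in $k$ and $r$.
3. **(Classification)** For every protein and every set of anchors, we find the order needed for each of the four properties above and for the whole molecular graph (Theorem 4.2).

## 2 PRELIMINARIES AND RELATED WORK

**Graph Neural Networks.** Garg et al. (2020) proved that message passing cannot compute several cycle properties, and Karczewski et al. (2025) extended this to complexes. Higher-order networks (Maron et al., 2019) follow the Weisfeiler–Leman (WL) hierarchy. On abstract graphs, linear order is needed for isomorphism (Cai et al., 1992) and for Hamiltonicity (Atserias et al., 2019, strengthening Dawar, 1998). These bounds do not directly apply to molecules, because distances can reveal what a graph hides.

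**Geometric expressivity with all distances.** When all pairwise distances are visible, first-order distance networks are incomplete (Pozdnyakov and Ceriotti, 2022), but order 2 determines every point cloud in $\mathbb R^3$ (Delle Rose et al., 2023). Hordan et al. (2024), Li et al. (2025) and Dym et al. (2026) give complete architectures. Li et al. also show that two anchor points make order 1 sufficient in this fully connected setting. We will see that this fails under a cutoff.

**Geometric expressivity on sparse graphs.** Joshi et al. (2023) show that invariant message passing confuses structures with identical one-hop neighbourhoods. Sverdlov and Dym (2025) characterize first-order identification of generic configurations through global rigidity. They also observe that the combinatorial limits of WL return if all nodes are placed at one point. Our ligands have well-separated atoms and different molecular graphs, so they are not conformers of one molecule. To our knowledge, no unbounded lower bound on the order was known for such ligands.

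**Setting.** A *ligand* is a finite set of atoms with features and distinct positions $x_v\in\mathbb R^3$. The presence and type of a bond are a fixed function of the features of two atoms and their distance. The resulting *molecular graph* must be connected. The unit of length is the carbon–carbon bond. We assume that two carbons are bonded at distance 1 and not at distance $\sqrt2$ or more, and that no bond is longer than 2. A cycle is *conjoined* if it shares an edge with another cycle.

A *protein* $P$ is a nonempty finite set of atoms at distinct positions, with arbitrary edge features. Each protein atom has a unique feature, such as its residue number and atom name, that no ligand atom has. These identifiers only strengthen our lower bounds.

## 3 REPRESENTATION LIMITS OF HIGHER-ORDER GNNS FOR SBDD

We regard every input as a complete graph with node and edge features, in which "non-edge" is a possible edge feature. The *type* $\mathrm{tp}(\mathbf v)$ of a tuple of nodes records the equalities, node features and edge features within it. An *order-$k$ GNN* keeps an embedding for each $k$-tuple $\mathbf v$. It starts from $h^{(0)}_{\mathbf v}=\mathrm{tp}(\mathbf v)$ and computes

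$$
\begin{aligned}
m^{(l-1)}_{u\to\mathbf v}&=\phi\big(h^{(l-1)}_{\mathbf v[1\leftarrow u]},\dots,h^{(l-1)}_{\mathbf v[k\leftarrow u]},\mathrm{tp}(\mathbf v,u)\big),\\
h^{(l)}_{\mathbf v}&=\mathrm{COMBINE}\big(h^{(l-1)}_{\mathbf v},\ \mathrm{AGG}\{\!\{m^{(l-1)}_{u\to\mathbf v}:u\in V\}\!\}\big),
\end{aligned}
$$

where $\mathbf v[i\leftarrow u]$ replaces the $i$-th entry by $u$. We write $G\equiv_kG'$ if the multisets of embeddings agree for all choices of the functions and all depths. This is equivalence under the folklore $k$-WL test. Order 1 includes the LU-GNNs and LU3D-GNNs of Karczewski et al., with bond lengths given as edge features.

Fix a cutoff $r\ge2$ and a set $A\subseteq P$ of *anchors*. The *complex* $\mathcal C_{r,A}(P,G)$ has the atoms of $P$ and $G$ as its nodes. Edges within $P$ carry their features and lengths. Any other edge $uv$ carries the features of its ends, and it also carries $\|x_u-x_v\|$ if

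$$\|x_u-x_v\|\le r\quad\text{or}\quad\{u,v\}\cap A\neq\emptyset .$$

We call these distances *visible*. In particular, all bonds are visible.

We first reduce the complex to a single body. Let $\widehat G$ be the restriction of the complex to $G$, with the feature of each node extended by the list of features of its edges to $P$.

**Lemma 3.1.** *For every $k\ge1$, the complexes of $G$ and $G'$ with $P$ are $\equiv_k$-equivalent if and only if $\widehat G\equiv_k\widehat G'$. This holds for arbitrary features on ligand edges and protein–ligand edges.*

If protein–ligand edges depend only on the features of their ends, then $\widehat G$ contains no more information than $G$. The lemma then gives part (i) of the proposition of Karczewski et al. at every order, together with its converse. Our lower bounds strengthen part (ii).

**Proposition 3.2.** *Let $r\ge2$.*

*(i) There are two ligands with at most $21r$ atoms that differ in girth, size of the largest cycle, number of cut-edges and number of conjoined cycles, and that have the following property. For every protein $P$ and every collinear $A\subseteq P$, they can be placed so that their complexes are $\equiv_1$-equivalent.*

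*(ii) For every $k\ge1$ there are two molecular graphs with $O(rk^{3/2})$ atoms that differ in the size of the largest cycle and in the number of conjoined cycles, and that have the following property. For every protein $P$ and every $A\subseteq P$ with $|A|\le1$, they have poses whose complexes are $\equiv_k$-equivalent.*

*In both parts all atoms are carbons of degree at most 3 and all bonds have length 1. In (ii), every bond angle is $180^\circ$ or within $1^\circ$ of the tetrahedral angle.*

The proofs are in Appendices B and C. Part (i) already implies part (ii) of the earlier proposition, whose networks see less information and ignore the placement of the ligand. The pairs can also be brought into contact with the protein by attaching the same chain to both ligands (Appendix C.4).

The idea behind (ii) is that a straight chain longer than $r$ hides how its two sides are rotated relative to each other. Using such chains, we route all edges of an arbitrary bipartite graph of degree at most 3 along paths that look identical to the network.

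## 4 MATCHING UPPER BOUNDS

We now show that these constructions are optimal.

**Proposition 4.1.** *Let $r\ge2$, and let $G,G'$ be ligands with at most $n$ atoms such that $\mathcal C_{r,A}(P,G)\equiv_k\mathcal C_{r,A}(P,G')$. The complexes, and hence the molecular graphs, are isomorphic in each of the following cases.*

*(i) $k\ge C\lceil n/r\rceil^{2/3}$, where $C$ is an absolute constant.*

*(ii) $k\ge2$ and $|A|\ge2$.*

*(iii) $k\ge1$ and every atom of $G$ has visible distances to three non-collinear protein atoms, which may depend on the atom.*

The proofs are in Appendices D and E. Part (ii) is the most delicate. Two anchors only confine an atom to a circle, which may contain arbitrarily many atoms with the same embedding. The proof uses the cyclic order of these atoms to construct an isomorphism.

Say that order $k$ *determines* a property if any two ligands with at most $n$ atoms and $\equiv_k$-equivalent complexes agree on it. Our main result follows.

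**Theorem 4.2.** *For every protein $P$, every $A\subseteq P$, every $r\ge2$ and every $n\ge21r$, the least order $k\ge1$ that determines each property is as follows. The implied constants are absolute.*

| Anchors | Girth; number of cut-edges | Size of the largest cycle; number of conjoined cycles; molecular graph |
|---|:-:|:-:|
| at most one | $2$ | $\Theta\big((n/r)^{2/3}\big)$ |
| at least two, collinear | $2$ | $2$ |
| not collinear | $1$ | $1$ |

*Proof.* The last row is Proposition 4.1(iii). The middle row follows from Propositions 3.2(i) and 4.1(ii). The upper right entry follows from Propositions 3.2(ii) and 4.1(i). For the upper left entry, Proposition 3.2(i) rules out order 1. Order 2 suffices because $\equiv_2$-equivalent graphs have the same girth (Arvind et al., 2020) and the same number of cut-edges (Zhang et al., 2023). ∎

## 5 CONCLUSION

The limits of distance-based GNNs on protein–ligand complexes persist at every fixed order and cutoff. With at most one anchor, a network of constant order needs a cutoff proportional to the number of ligand atoms. In contrast, three distances per atom let an ordinary message-passing network determine the molecular graph. By Proposition 4.1(iii), a ligand buried deeply enough in its pocket already receives this information from its contacts.

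## 6 LIMITATIONS

**Worst-case ligands:** The hard pairs are idealized heavy-atom skeletons. Those of Proposition 3.2(ii) are far larger than drugs.

**Distance-based models:** The lower bounds do not cover networks that pass equivariant vectors or use signed torsion angles.

**Scope of the upper bounds:** They recover the input graph, which need not determine the pose. Parts (ii) and (iii) of Proposition 4.1 use the protein identifiers and the assumption that bonds are determined by atom features and distances. None of our results concerns training or generalization.

## A PEBBLE GAMES

We begin with the standard characterization of indistinguishability. The *bijective $p$-pebble game* is played on two graphs of equal size with $p$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection $f$ between the node sets, and Spoiler places the pair on some $v$ and $f(v)$. Duplicator wins if the two pebbled tuples always have the same type. We have $G\equiv_kG'$ if and only if Duplicator wins with $k+1$ pebbles (Cai et al., 1992; Hella, 1996).

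*Proof of Lemma 3.1.* If Duplicator wins on $\widehat G,\widehat G'$, she wins on the complexes by extending each bijection with the identity on $P$.

Conversely, her winning bijections on the complexes preserve node features. They therefore fix $P$ pointwise and restrict to the ligands. If $v$ is pebbled against $v'$, Spoiler could next put another pebble on any protein atom. Hence $v$ and $v'$ have the same extended features, and the restricted strategy wins. ∎

A *$d$-local rule* builds a new graph from a given one. The new nodes are pairs $(\mathbf x,j)$, where $\mathbf x$ is a tuple of at most $d$ old nodes, possibly empty, and $j$ ranges over a finite set determined by $\mathrm{tp}(\mathbf x)$. The features of $(\mathbf x,j)$ and $(\mathbf y,l)$ and of the edge between them depend only on $j$, $l$, the tuple lengths and $\mathrm{tp}(\mathbf x,\mathbf y)$.

**Lemma A.1.** *If Duplicator wins with $dp$ pebbles on two graphs, she wins with $p$ pebbles on their images under a $d$-local rule.*

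*Proof.* She represents each pebble by $d$ pebbles on the old graphs. When one such group is free, answering the entries of a tuple one at a time gives a bijection $\mathbf x\mapsto\mathbf x'$ on tuples of each length at most $d$. Every resulting position is winning, so types are preserved jointly with the other pebbled tuples. She plays $(\mathbf x,j)\mapsto(\mathbf x',j)$. ∎

## B LIMITS OF FIRST-ORDER GNNS

*Proof of Proposition 3.2(i).* Let $s=\lfloor r\rfloor+1$. For $\varepsilon=\pm1$, consider the polygonal path

$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (0,1,0),\ (0,1,1),\ (\varepsilon,1,1),\ (\varepsilon,0,1),\ (\varepsilon,0,0).$$

Take this path and its image under the half-turn about the $z$-axis. Scale both by $s$ and place carbons along them at unit spacing. The result $G_\varepsilon$ has $14s-1\le21r$ atoms.

The 14 segments are distinct edges of the lattice $s\mathbb Z^3$. Segments without a common end are at least $s>r$ apart. Segments with a common end are perpendicular, except at the origin, where they are opposite. So exactly the consecutive atoms are bonded.

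The graph $G_{+1}$ consists of two cycles of length $6s$ joined by a path of length $2s$. The graph $G_{-1}$ consists of three paths of lengths $2s,6s,6s$ with common ends. Their properties are:

| | Girth | Largest cycle | Cut-edges | Conjoined cycles |
|---|:-:|:-:|:-:|:-:|
| $G_{+1}$ | $6s$ | $6s$ | $2s$ | $0$ |
| $G_{-1}$ | $8s$ | $12s$ | $0$ | $3$ |

Choose coordinates so that the $z$-axis contains $A$ and at least one protein atom, and so that $P$ lies in the half-space $z<-r$. Give colour $j$ to the atom $j$ steps along either path, identifying colour $7s$ with colour $s$. In both ligands, colour 0 occurs once and every other colour occurs twice.

Atoms of the same colour, in either ligand, differ only in the signs of their first two coordinates. They therefore have the same distances to $A$. The numbers of the segments that meet at a corner depend only on its colour. For colour $s$, for example, they are 1, 2 and 7. By the distances and angles above, the colour of an atom thus determines the multiset of pairs (colour, distance) of the atoms within $r$ of it, independently of $\varepsilon$. The class sizes then determine the colours of the remaining atoms.

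By induction on the layer, every first-order embedding in $\widehat G_{+1}$ and $\widehat G_{-1}$ is the same function of the colour. Lemma 3.1 completes the proof. ∎

## C LIMITS OF HIGHER-ORDER GNNS

We first construct abstract graphs and then realize them as ligands.

### C.1 Graphs with different cycle structure

The next lemma combines the construction of Cai et al. (1992) with the exclusive-or gadget of Garey et al. (1976). The approach follows Dawar (1998) and Atserias et al. (2019), but we also need degree at most 3 and control over the number of cycles.

**Lemma C.1.** *For every $p\ge1$ there are two connected bipartite coloured graphs with marked sides, maximum degree 3 and $O(p)$ vertices, on which Duplicator wins with $p$ pebbles. They differ in the size of the largest cycle and in the number of conjoined cycles.*

*Proof.* **Step 1: parity graphs.** By the existence of cubic expanders, there is a connected cubic graph $Y$ with $O(p)$ vertices such that deleting any set of at most $4p$ vertices leaves a *large* component, one with more than $|V(Y)|/2$ vertices. Let $E(v)$ be the set of edges at $v$.

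For $b:V(Y)\to\mathbb F_2$, the graph $K_b$ has the following nodes:

- $(e,i)$ for $e\in E(Y)$ and $i\in\mathbb F_2$, with colour $e$;
- $(v,\alpha)$ for $v\in V(Y)$ and $\alpha\in\mathbb F_2^{E(v)}$ with $\sum_e\alpha_e=b(v)$, with colour $v$.

The node $(v,\alpha)$ is adjacent to $(e,\alpha_e)$ for each $e\in E(v)$. Let $\beta$ be the indicator function of one vertex. We recall why Duplicator wins on $K_0,K_\beta$ with $2p$ pebbles.

Let $W$ contain the pebbled vertex colours and the ends of the pebbled edge colours. Duplicator maintains $\delta\in\mathbb F_2^{E(Y)}$ such that adding $\delta$ maps each pebbled node to its partner. She also ensures that $\sum_{e\in E(v)}\delta_e=\beta(v)$ fails at exactly one vertex $u$, which lies in the large component of $Y-W$. Initially $\delta=0$. Lifting a pebble preserves this invariant.

For each colour $c$, let $W_c$ be the set that would result from pebbling $c$ next. Choose $u_c$ in the large component of $Y-W_c$. Add to $\delta$ a path from $u$ to $u_c$ in $Y-W$, and map the nodes of colour $c$ by adding the resulting vector. These maps together form a bijection that preserves the invariant. The invariant implies that the pebbled tuples have the same type.

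**Step 2: from parity to a cycle.** For each $v$ with $E(v)=\{e,f,g\}$, make two *beads*, one for $(e,f)$ and one for $(e,g)$. A bead has vertices $\mathsf{in},a_0,a_1,c_0,c_1,\mathsf{out}$ and all edges $\mathsf{in}\,a_i$, $a_ic_j$ and $c_j\,\mathsf{out}$. In the bead for $(e,h)$, name the *middle edge* $a_ic_j$ by the unique $\alpha$ with $\alpha_e=i$, $\alpha_h=j$ and coordinate sum $b(v)$.

Define *ports* $\pi(v,e,i)=\mathsf{in}\,a_i$ and $\pi(v,f,i)=c_i\,\mathsf{out}$ in the first bead, and $\pi(v,g,i)=c_i\,\mathsf{out}$ in the second. Arrange all beads in a fixed cyclic order, and join each $\mathsf{out}$ to the next $\mathsf{in}$ by a path of length 2. Call the result the *necklace*.

Couple the following edges of the necklace:

- the two middle edges at $v$ with the same name;
- the ports $\pi(v,e,i)$ and $\pi(w,e,i+1)$, for each $e=vw$ and each $i$.

Each edge lies in at most one couple. For each couple, subdivide its edges by vertices $y_1,\dots,y_4$ and $z_1,\dots,z_4$, numbered from the $\mathsf{in}$ side. Join each $y_j$ to $z_j$ by a *rung*, a path of length 2. Call the resulting graph $N_b$.

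This graph has maximum degree 3. It is 2-connected, since it arises from a cycle by adding ears and subdividing edges. Call every vertex other than the $a_i$ and $c_j$ *required*. Every edge has a required end.

We claim that $N_0$ has a cycle through all required vertices and that $N_\beta$ does not.

For $b=0$, traverse each first bead as $\mathsf{in},a_0,c_0,\mathsf{out}$ and each second bead as $\mathsf{in},a_0,c_1,a_1,c_0,\mathsf{out}$. This uses exactly one edge of every couple. If it is the edge carrying the $y_j$, reroute it along the rungs through $y_1,z_1,z_2,y_2,y_3,z_3,z_4,y_4$, and symmetrically otherwise. The resulting cycle visits all required vertices.

Conversely, suppose that a cycle in $N_b$ visits all required vertices. It contains every rung and every path between beads. Hence it contains alternate pieces of each subdivided edge: either the first, third and fifth, or the second and fourth. Call the necklace edge *used* in the first case. If both edges of a couple were used, or neither, the cycle would contain a 6-cycle through two rungs, which is impossible. So exactly one is used.

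Call an undivided edge used if it lies on the cycle, and let $\chi$ be the indicator of used edges, with values in $\mathbb F_2$. Every necklace vertex meets an even number of used edges. Write $\chi_\alpha$ for the value on the middle edge $\alpha$ of the first bead at $v$. Then, for each $h\in E(v)$,

$$\sum_\alpha\chi_\alpha=1,\qquad \chi(\pi(v,h,i))=\sum_{\alpha:\,\alpha_h=i}\chi_\alpha .$$

For $h=g$, the two relevant middle edges have values $1+\chi_\alpha$, and the two extra ones cancel. It follows that

$$\sum_{h\in E(v)}\chi(\pi(v,h,1))=b(v).$$

For $e=vw$, the coupling gives $\chi(\pi(v,e,1))=1+\chi(\pi(w,e,0))=\chi(\pi(w,e,1))$. Summing over $v$ yields $\sum_vb(v)=0$, which proves the claim.

The graph $N_b$ arises from $K_b$ by a 1-local rule. In the bead for $(e,h)$, index $a_i$ by $(e,i)$ and $c_j$ by $(h,j)$. Index the vertices inserted for a middle couple by $(v,\alpha)$. Fixing an orientation of $e=vw$, index those inserted for $\pi(v,e,i)$ and $\pi(w,e,i+1)$ by $(e,i)$. Index all other vertices by the empty tuple.

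Colour each vertex by its role in the construction, including its bead, and by the colour of its index. Colour classes have size at most 4, and adjacent vertices have different colours. By Lemma A.1, Duplicator wins on $N_0,N_\beta$ with $2p$ pebbles.

**Step 3: lengths and counts.** Classify edges by the colours of their ends. Each class $c$ has at most 12 edges, and it has the same size in both graphs. Put

$$Z_b(\mathbf t)=\sum_{\text{cycles }O\text{ of }N_b}\ \prod_{e\in O}t_{\mathrm{class}(e)} .$$

The monomial of a cycle determines how many required vertices it visits. By Step 2, $Z_0-Z_\beta$ is therefore a nonzero polynomial. Its degree in each variable is at most 12. So there are $j_c\in\{0,\dots,12\}$ such that it does not vanish at $t_c=2^{j_c}$.

A *link* is a path of length 4. A *doubled link* has a second copy of the middle vertex. Replace each edge of class $c$ that has $w\in\{1,2\}$ required ends by $12w$ links in series. Double the first $j_c$ of them, counted from the end with the smaller colour in a fixed ordering of the colours.

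This is a 2-local rule, so Duplicator wins with $p$ pebbles on the resulting graphs $H_0,H_\beta$. They are 2-connected, have maximum degree 3 and have $O(p)$ vertices. They are bipartite, with all old vertices on one side, and the rule can mark the sides.

A cycle of $N_b$ through $q$ required vertices gives cycles of length $96q$ in $H_b$. The only other cycles are the 4-cycles in doubled links. Hence the largest cycle is longer in $H_0$.

The number of cycles in $H_b$ is $Z_b((2^{j_c})_c)+\sum_cj_c|c|$, so these numbers differ as well. In a 2-connected graph that is not a cycle, every cycle has an ear and is therefore conjoined. ∎

### C.2 A realization whose distances reveal nothing

The exponent $3/2$ below is that of the thick embeddings of Kolmogorov and Barzdin (1967). Our additional requirement is that all edges have exactly the same visible geometry, including their distances to the anchor.

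**Lemma C.2.** *For every $m\ge1$ there is $T=O(\sqrt m)$ such that the following holds for every point $o$ and all sufficiently large $R$. Let $H$ be a connected bipartite graph with between 2 and $m$ vertices and maximum degree at most 3, and call its sides bottom and top. Then $H$ can be drawn at distance at least $R$ from $o$, with each edge drawn as a strand of $2T-1$ unit segments numbered from the bottom, so that:*

*(a) segments that have no common end in the subdivided graph are at least $1/3$ apart;*

*(b) the distance from a point of a strand to $o$ depends only on its position along the strand;*

*(c) the angle between two segments with a common end depends only on their numbers, and is within $1^\circ$ of $\arccos(-1/3)$.*

*The values in (b) and (c) do not depend on $H$.*

*Proof.* **Step 1: a motion in the plane.** Let $\lambda=\sqrt8/3$ and $L=2\lceil\sqrt m\rceil$. Take an $L\times L$ rhombic patch of the triangular lattice whose triangles have circumradius $100\lambda$. Their side is $D=100\sqrt3\lambda\approx163$. The patch contains the $L\times L$ grid graph and $m$ vertex-disjoint triangles. Disjoint vertices, edges and triangles of the lattice are at least $\sqrt3D/2$ apart.

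Assign disjoint triangles to the bottom vertices, and separately to the top vertices. Assign distinct corners of each triangle to the edges at that vertex. Each edge $e$ of $H$ now has a starting corner and a target corner.

Every permutation of the $L\times L$ grid can be carried out in $3L$ rounds, each consisting of swaps along a matching (Alon et al., 1994). We use this to move every edge from its starting corner to its target.

To perform a swap, form the rhombus whose diagonals are the lattice edge and a segment of length $D/5$. Move the two points along opposite halves of its boundary, symmetrically about its centre. They stay more than $0.19D>30$ apart, and at least $\sqrt3D/2-D/5$ from all other points. Each travels less than 200.

Sampling each round at 400 equal steps and setting $M=1200L$, we obtain points $q_e(0),\dots,q_e(M)$ with

$$\|q_e(\tau+1)-q_e(\tau)\|\le\tfrac12,\qquad \|q_e(\tau)-q_{e'}(\tau)\|\ge30\quad(e\ne e').$$

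**Step 2: walks on a sphere with prescribed steps.** Let $T=3M+200$. Define

$$\rho_0=R,\qquad\rho_{2t-1}=\rho_{2t-2}+\tfrac13,\qquad\rho_{2t}=\rho_{2t-1}+1.$$

For $1\le t\le T$, let $\lambda_t$ be the least positive solution of

$$4\rho_{2t-2}\,\rho_{2t-1}\sin^2\frac{\lambda_t}{2R}=\frac89. \tag{1}$$

As $R\to\infty$ we have $\lambda_t\to\lambda$, so we may assume that $0.9\le\lambda_t\le1$.

Make the plane tangent, at the centre of the patch, to the sphere of radius $R$ about $o$. Project the patch onto the sphere along the normal of the plane, and keep the notation $q_e(\tau)$. The projection does not decrease distances, and it tends to an isometry as $R\to\infty$. In this step, distances are measured on the sphere.

For each $e$ we construct a walk $p_e(0),\dots,p_e(T)$ whose $t$-th step is a great-circle arc of length exactly $\lambda_t$.

The first 100 steps follow one great circle from the centre of the bottom triangle. At each centre we use three directions exactly $120^\circ$ apart. For large $R$, they can be chosen so that these steps stay within 1 of the triangle and end within 1 of $q_e(0)$. The last 100 steps are defined in the same way, backwards from the centre of the top triangle.

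In between, set $p_e(100+3\tau)=q_e(\tau)$ for $0<\tau<M$. Successive prescribed points are at most 2 apart and must be joined by three steps with given lengths in $[0.9,1]$. Three such steps can close up into a triangle, and they can extend to length at least 2.7. By continuity they realize every distance in between. These three steps stay within 4 of $q_e(\tau)$.

Consequently, the $t$-th arcs of two different walks are at least 1 apart for every $t$, with one exception. If $t=1$ or $t=T$ and the edges share the corresponding vertex, the arcs meet there at $120^\circ$. In that case, the other end of either arc is at least 0.9 from the other arc.

**Step 3: strands.** Put $o$ at the origin and let $u_e(t)=p_e(t)/R$. The strand of $e$ has corners

$$\rho_0u_e(0),\ \rho_1u_e(1),\ \rho_2u_e(1),\ \rho_3u_e(2),\ \dots,\ \rho_{2T-1}u_e(T).$$

Even-numbered segments are radial and have length 1. Odd-numbered segments have length 1 by (1). Segment $i$ and the point $o$ form a possibly degenerate triangle with sides $\rho_{i-1},\rho_i,1$. This gives (b), and it fixes the angle between the segment and the radial direction at each end. Together with the $120^\circ$ separation at the vertices of $H$, it fixes all angles in (c).

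As $R\to\infty$, the radial component of each odd-numbered segment tends to $1/3$. The cosine of an angle within a strand therefore tends to $-1/3$. At a vertex of $H$ it tends to $\frac19+\frac89\cos120^\circ=-\frac13$. This proves (c).

For large $R$, the distance to $o$ increases along each segment. So segment $i$ lies between the spheres of radii $\rho_{i-1}$ and $\rho_i$, and segments whose numbers differ by at least 2 are at least $1/3$ apart.

Now take segments of different strands that have no common end and whose numbers differ by at most 1. Their radial projections onto the sphere of radius $R$ lie in the $t$-th arcs of their walks for a common $t$. By Step 2, including its exceptional case, the projections are at least 0.9 apart on the sphere, and hence more than $1/3$ apart in space. Radial projection from outside a ball does not increase distances. This proves (a). ∎

### C.3 Proof of Proposition 3.2(ii)

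Take the graphs of Lemma C.1 with $p=2(k+1)$, and let $m=O(k)$ be their size. Let $o$ be the anchor, or any protein atom if $A$ is empty. Draw both graphs by Lemma C.2 with the same $R>\operatorname{diam}P+r$. Scale about $o$ by $s=\lfloor3r\rfloor+1$, and place carbons at unit spacing.

By (a) and (c), atoms that are not consecutive are more than $\sqrt2$ apart. Each molecular graph is thus the given graph with every edge replaced by a path of length $\ell=s(2T-1)$. It has $O(m\ell)=O(rk^{3/2})$ atoms. Uniform subdivision preserves both differences in cycle structure.

Index an atom by a vertex $x$, or by $(x,y,j)$ if it lies $j$ steps along the strand from a bottom vertex $x$ to a top vertex $y$, where $0<j<\ell$. The only protein distance that can be visible is the distance to $o$. By (b), it depends only on $j$ or on the side of $x$.

Since $s/3>r$, atoms within distance $r$ lie on the same segment or on segments with a common end. Whether two atoms lie on such segments depends only on their positions along their strands and on the equalities between their indexing vertices. By (c), the same data then determine their distance.

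Hence $\widehat G$ and $\widehat G'$ arise from the two graphs by the same 2-local rule. Lemma A.1 gives $\widehat G\equiv_k\widehat G'$, and Lemma 3.1 completes the proof. ∎

### C.4 Ligands in contact with the protein

In Appendix B, attach a straight carbon chain that runs from the origin down the $z$-axis. In Appendix C.3, choose a bottom vertex with a unique colour, such as $\mathsf{in}$ of the first bead. Assign it the same triangle in both graphs, and attach a chain that runs from it straight towards $o$. In each case, stop at the first atom within distance 2 of $P$.

The chain occupies the same positions in both ligands, so it has the same distances to $P$. In the first case it lies on the axis, and its distances to the other atoms depend only on their colours. In the second case it comes within $r$ only of the segments at the chosen vertex, and it makes the same angle with each of them.

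Both proofs therefore still apply, with each chain atom given its own colour or indexed by the empty tuple. The chain adds no cycles, and it adds equally many cut-edges to both ligands. Its length depends on the placement, and its point of attachment has degree at most 4.

## D UPPER BOUNDS FROM TRILATERATION

By Lemma 3.1 we may work with $\widehat G$ and $\widehat G'$. An isomorphism between them extends to the complexes by the identity on $P$.

*Proof of Proposition 4.1(i).* We combine a geometric separator argument, in the spirit of Miller et al. (1997), with pebbling along separators, as in Grohe and Verbitsky (2006). Four pebbles will fix a whole region of diameter at most $r$.

Partition space into half-open cubes of side $r/2$, indexed by $\mathbb Z^3$. A walk around a spanning tree of the molecular graph has length less than $4n$. Cut it into $\lceil8n/r\rceil$ pieces of length at most $r/2$. Each piece meets at most 8 cubes, so $G$ occupies $O(\lceil n/r\rceil)$ cubes.

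Call two cubes *near* if their indices differ by at most 4 in every coordinate. Atoms within distance $2r$ lie in near cubes. We claim that any $m$ cubes can be arranged in a rooted forest of height $O(m^{2/3})$ in which, of any two distinct near cubes, one is an ancestor of the other.

For $m<256$, use a path. Otherwise, for each axis $i$, let $a_i$ be the largest integer with at most $m/8$ cubes strictly below it. Let $b_i$ be the smallest integer with at most $m/8$ cubes strictly above it. The box $\prod_i[a_i,b_i]$ contains at least $m/4$ of the cubes. So some interval $[a_i,b_i]$ contains $q\ge(m/4)^{1/3}\ge4$ integers.

This interval gives at least $q/8$ disjoint slabs of four consecutive layers. One of them contains at most $8m/q\le13m^{2/3}$ cubes. Each side of this slab contains at most $7m/8$ cubes, and cubes on opposite sides are not near. Arrange the cubes of the slab in a path, and hang below it the forests constructed recursively for the two sides. Summing a geometric series proves the claim.

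Let $h$ be the largest number of cubes on a branch of the forest for $G$, and suppose that Duplicator wins with $4h+2$ pebbles. In each occupied cube choose an affine basis of its atoms, consisting of at most four of them. Going down the forest, fix for each cube $Q$ a winning position $\pi_Q$ that extends the position of its parent by pebbling the basis of $Q$.

All distances within a cube are visible, so $\pi_Q$ maps the basis of $Q$ isometrically. A point in the affine hull of a set is the only point of $\mathbb R^3$ with its distances to that set. Hence each atom $x$ in $Q$ has exactly one winning response $f(x)$ from $\pi_Q$.

If $x$ and $y$ lie in near cubes, start from the position of the deeper cube and pebble both atoms. The responses must be $f(x)$ and $f(y)$. Thus $(x,y)\mapsto(f(x),f(y))$ is a winning position whenever $x$ and $y$ are within distance $2r$.

Call two distinct atoms neighbours if they are within distance $r$. We have shown that $f$ preserves node features and distances between neighbours, and that it is injective on the neighbours of each atom. Since $x\mapsto f(x)$ is a winning position, $x$ and $f(x)$ have equally many neighbours. So $f$ maps neighbourhoods bijectively onto neighbourhoods. As $G'$ is connected, $f$ is onto. The ligands have the same size, so $f$ is an isomorphism. ∎

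*Proof of Proposition 4.1(iii).* Consider the stable first-order colouring of $\widehat G$ and $\widehat G'$. Corresponding classes have the same size. Each colour determines the distances to three specified non-collinear points, so it allows at most two positions. A class of size 2 therefore occupies the same two positions in both ligands.

Map each such class by the identity on positions, and map each singleton class to its counterpart. Edges between atoms in classes of size 2 are preserved, because positions and features are. The stable colour of any atom determines the feature of its edge to each singleton class, so all other edges are preserved too. ∎

## E TWO ANCHORS SUFFICE AT ORDER TWO

In this section we prove Proposition 4.1(ii). We use the standard description of order 2 by coherent configurations, which Fuhlbrück et al. (2019) applied to colour classes of size at most 4. Here the classes have unbounded size.

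### E.1 Definable relations and cyclic orders

Suppose that $\widehat G\equiv_2\widehat G'$, and take the stable colouring of ordered pairs. A set of colours gives a *definable relation* $B$ on $G$ and its *counterpart* $B'$ on $G'$. Stability and equality of the colour counts give the following properties.

1. Definable relations are closed under Boolean operations and converse. They are also closed under forming $\{(x,y):\text{exactly }j\text{ nodes }z\text{ satisfy }xB_1z\text{ and }zB_2y\}$, and hence under composition. These operations commute with taking counterparts.
2. A definable relation is empty exactly when its counterpart is. So any identity between definable relations holds in both ligands or in neither.
3. All atoms of one colour, in both ligands, have the same number of neighbours under a given definable relation.

The distances to two anchors determine a circle around the line through them, or a single point on that line. Each colour class of atoms is therefore cyclically ordered by the angle around this axis.

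**Definition E.1 (Dials and bands).** An *interval partition* is a definable equivalence relation whose blocks are cyclic intervals in both ligands. A *dial* is the quotient of a colour class by an interval partition. It inherits a cyclic order. A relation between dials is definable if its pullback to atoms is.

A *band of width $w$* between two dials of the same size $m$, where $0\le w\le m$, is a definable relation that has the form

$$\{(i,\ i+c+j):i\in\mathbb Z_m,\ 0\le j<w\}$$

in each ligand, with the dials numbered cyclically. The offset $c$ may differ between the ligands. A band of width 1 is a *shift*.

Properties 1–3 pass to dials, since the blocks of an interval partition have equal size. In particular, a definable subset of a dial is empty or the whole dial. A quotient of a dial by an interval partition is again a dial. Converses and complements of bands are bands. Bands of positive widths $w_1,w_2$ compose to a band of width $\min(m,w_1+w_2-1)$.

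**Lemma E.2.** *Let $C,D$ be colour classes and let $0\le t\le r$. The relation $B=\{(u,v)\in C\times D:\|x_u-x_v\|\le t\}$ is the pullback of a band between quotients of $C$ and $D$.*

*Proof.* The relation is definable. If it is empty or full, use the one-element quotients. Otherwise neither class lies on the axis, and $B$ says that the angular distance is at most some $\alpha<\pi$.

Let $E$ on $C$ and $F$ on $D$ be the relations of having the same $B$-neighbours. They are definable by counting common neighbours. The following argument applies in each ligand.

Lift the angles of $C$ and $D$ to increasing sequences of real numbers indexed by $\mathbb Z$. The lifted neighbours of index $i$ of $C$ form an interval $[l(i),l(i)+p)$. Here $0<p<|D|$ is the common number of neighbours, $l$ is nondecreasing, and $l(i+|C|)=l(i)+|D|$. A proper nonempty cyclic interval determines its first element. So the $E$-classes are the images of the nonempty level sets of $l$, and they are cyclic intervals.

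Put $\mu(j)=|l^{-1}(j)|$. Index $j$ of $D$ has $\mu(j-p+1)+\dots+\mu(j)$ neighbours. This number does not depend on $j$, so $\mu(j+p)=\mu(j)$. Hence the set $l(\mathbb Z)$ is invariant under translation by $\pm p$, as well as by $\pm|D|$.

Cut $\mathbb Z$ just before each element of $l(\mathbb Z)$. This divides $D$ into $m$ cyclic intervals, where $m$ is the number of $E$-classes. The $i$-th $E$-class is related to exactly the intervals $i,\dots,i+w-1$, where $w=|l(\mathbb Z)\cap[0,p)|$. Since $0<w<m$, distinct intervals have distinct neighbourhoods. They are therefore the $F$-classes, and $B$ induces a band between $C/E$ and $D/F$. ∎

### E.2 Constructing the isomorphism

Call a dial of size $m\ge3$ *rigid* if one definable relation expresses being consecutive in both ligands. In that case, "equal or consecutive" is a band. An interval partition is *proper* if it is neither discrete nor a single block. We need three observations.

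**(O1)** *A band of width $2\le w\le m-2$ makes both of its dials rigid. It also yields a band of width 1 or 2 between them.*

Two elements at cyclic distance $1\le j\le m/2$ have $\max(0,w-j)+\max(0,w-m+j)$ common neighbours. This equals $w-1$ exactly when $j=1$, which gives rigidity. We can then definably delete the two end elements of every neighbourhood until the width is 1 or 2.

**(O2)** *Every proper interval partition of a rigid dial has blocks of size 2.*

An end element of a block is consecutive to one element of that block, and an interior element is consecutive to two. Property 3 excludes interior elements.

**(O3)** *Suppose that a bijection $f:Q\to Q'$ preserves all shifts from $Q$ to itself, and that it preserves consecutiveness if $Q$ is rigid. Then it preserves all bands from $Q$ to itself.*

If $Q$ is not rigid, (O1) leaves only the widths $0,1,m-1,m$. Such a band is empty, full, a shift or the complement of a shift. If $Q$ is rigid, the relation of cyclic distance $j$ is definable and is preserved by $f$. In each ligand, its intersection with a band is a union of some of the rotations by $\pm j$. By property 3, this intersection is empty, the whole distance relation, or a shift.

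**Lemma E.3.** *There are bijections $f_Q:Q\to Q'$, one for each dial, that commute with all quotient maps and carry every band to its counterpart.*

*Proof.* We treat the dials one at a time in order of nondecreasing size, maintaining the conclusion for those already treated. Dials of size 1 are immediate. Let $Q$ be the next dial, of size $m\ge2$. Its quotients of smaller size have already been treated.

**Case 1: a shift $\sigma$ maps $Q$ to a treated dial $U$.** Put $f_Q=(\sigma')^{-1}f_U\sigma$. Composition with $\sigma$ turns bands involving $Q$ into bands involving $U$, so they are preserved. For an interval partition $E$ of $Q$, the map $\sigma$ induces a shift $Q/E\to U/\sigma(E)$. This shift is preserved and $f_U$ commutes with its quotient maps, so $f_Q$ does too.

**Case 2: Case 1 fails, but a band of width $0<w<m$ joins $Q$ to a treated dial $U$.** Widths 1 and $m-1$ would give a shift. By (O1), both dials are rigid, $m\ge4$, and there is a band $J$ of width 2 from $Q$ to $U$. It identifies $Q$ with the set of consecutive pairs of $U$. Since $f_U$ preserves consecutiveness, it induces a bijection $f_Q$ that preserves $J$.

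The dial $Q$ has no proper interval partition. By (O2), such a partition would be a pairing. The elements of $U$ whose two $J$-neighbours are paired would then form a definable subset consisting of every second element, which is impossible. So compatibility with quotients is automatic.

Let $B$ be a band from $Q$ to a dial $W$ that is treated or equal to $Q$. Ignoring empty and full bands, and taking the complement if the width is $m-1$, we may assume that its width lies in $[1,m-2]$. Following $J^{-1}$ by $B$ gives a band $B_1$ from $U$ to $W$, whose width is larger by one and less than $m$. Thus $qBx$ holds exactly when both $J$-neighbours of $q$ are $B_1$-related to $x$. Hence $B$ is preserved whenever $B_1$ is.

This settles every treated $W$. It then settles $W=Q$, because the converse of $B_1$ is a band from $Q$ to $U$.

In the remaining cases, every band between $Q$ and a treated dial is empty or full. It suffices to find $f_Q$ that is compatible with quotients and satisfies the hypothesis of (O3). Consider the non-discrete interval partitions of $Q$ that are minimal under refinement. There is at least one, since the single block is an interval partition.

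**Case 3: there are two distinct minimal partitions $E$ and $F$.** Both are proper, so their blocks have size at most $m/2$. An intersection of two such blocks is an interval or is empty. By minimality, $E\cap F$ is discrete.

Each of the $m$ gaps between consecutive elements is therefore a block boundary of $E$ or of $F$. Each partition has at most $m/2$ boundaries. It follows that $E$ and $F$ are the two alternating pairings. In particular, $Q$ is rigid, and by (O2) it has no other proper interval partitions.

The relation "the blocks intersect" is a band of width 2 between $Q/E$ and $Q/F$. Its pairs correspond bijectively to the elements of $Q$. The maps $f_{Q/E}$ and $f_{Q/F}$ preserve this band, so they induce a bijection $f_Q$ compatible with both quotients. It preserves $E$ and $F$, and hence consecutiveness.

A shift from $Q$ to itself fixes or exchanges $E$ and $F$, in the same way in both ligands. It induces shifts between the quotients, and these are preserved. An element of $Q$ is determined by its two blocks, so $f_Q$ preserves the original shift.

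**Case 4: there is a unique minimal partition $E$.** Every smaller quotient of $Q$ is then a quotient of $Q/E$. The shifts from $Q$ to itself form a cyclic group $\Gamma$, which acts freely on both $Q$ and $Q'$. We need a $\Gamma$-equivariant bijection that induces $f_{Q/E}$ and, if $Q$ is rigid, preserves consecutiveness.

Suppose first that $Q$ is rigid. If $E$ were proper, it would be a pairing by (O2). The other alternating pairing would be definable and minimal, contradicting uniqueness. So $E$ is a single block. If a generator of $\Gamma$ rotates $Q$ by $j$, it rotates $Q'$ by $\pm j$, because cyclic distance is definable. The map $f_Q(i)=\pm i$, with the same sign, has the required properties.

Suppose now that $Q$ is not rigid. If $E$ is a single block, take any $\Gamma$-equivariant bijection. One exists because both actions are free and $|Q|=|Q'|$.

Otherwise, $\Gamma$ preserves $E$ by uniqueness, and it acts on $Q/E$ by shifts. This action is free, since a nontrivial rotation fixes no proper nonempty interval. The map $f_{Q/E}$ is equivariant by induction. In each orbit of blocks, choose one block and any bijection from it to its image block under $f_{Q/E}$. Extending equivariantly defines $f_Q$. ∎

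*Proof of Proposition 4.1(ii).* Every colour class is a dial. Let $f$ be the union of the maps that Lemma E.3 gives for the colour classes. It preserves node features. By Lemmas E.2 and E.3, it preserves the relation $\|x_u-x_v\|\le t$ for every $0\le t\le r$. It therefore preserves which ligand distances are visible, as well as their values. Hence $f$ is an isomorphism from $\widehat G$ to $\widehat G'$. ∎
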